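# Coarse Preference Reporting in the Bottleneck Model: Sharp Bounds, Equilibria, and Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An operator assigns passage times at a saturated bottleneck from reports that locate each preferred arrival time only within a slot of width $\Delta$, and charges the shadow price of capacity. For price-taking users, Sakai and Kawase (2026) bound the worst-case misreporting gain by $O(\Delta^2)$. They require peak demand below twice capacity, a curvature-ratio condition, a slowly varying density, and small $\Delta$. We remove all four restrictions. For every bounded density and every convex schedule cost with curvature at most $\kappa$, the gain is at most $\kappa\rho\Delta^2/4$, where $\rho$ is the ratio of peak demand to capacity. The efficiency loss under truthful reports is at most $\kappa\rho\Delta^2/12$ per user. Both constants are attained. The gain falls to $O(\Delta^3)$ when the density and the curvature are Lipschitz throughout. We also show that reporting equilibria exist and that each loses at most $\kappa\rho\Delta^2/8$ per user. The quadratic loss bound extends to general networks and multidimensional types with bounded density and smooth costs. The quadratic worst-case gain cannot be extended along with it. For finitely many trips and costs affine in the type, holding the gain to $\varepsilon$ on a fixed grid costs a worst-case truthful loss of order $\Delta^4/\varepsilon^2$, for $\varepsilon$ of order between $\Delta^2$ and $\Delta$.

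**Key words:** bottleneck model; dynamic system optimum; approximate strategyproofness; price of anarchy; tolling

## 1. Introduction

### 1.1. Background and Motivation

Reservation systems for lanes, runways, and terminals usually ask users to pick a time slot. An operator seeking the dynamic system optimum (DSO) of the bottleneck model (Vickrey 1969, Arnott et al. 1990) therefore works with rounded preferences. Rounding makes the schedule less efficient, and it can make a neighboring slot more attractive than a user's own.

Sakai and Kawase (2026) quantify both effects for the mechanism that solves the DSO problem for the reported slots and charges its capacity prices. Let $\rho$ be the peak demand rate divided by capacity, and let $\eta=1-1/\rho$. Their main result, Theorem 4.1, bounds the worst-case misreporting gain by $O(\Delta^2)$ under four restrictions:

- $1<\rho<2$;
- the smallest curvature of the schedule cost exceeds $\eta+\eta^2$ times the largest;
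- the demand density has a small Lipschitz constant;
- $\Delta$ lies below a threshold.

Their numerical baseline has $\rho=8/3$ and is not covered. Their Theorem 5.1 bounds the efficiency loss by $O(\Delta^2)$ under truthful reports. They leave open the range $\rho\ge2$, the loss under strategic reports, and the extension to heterogeneous users and networks. This paper addresses all three.

### 1.2. Main Results

Users are nonatomic price takers. The first three results concern a saturated bottleneck with a bounded demand density and a convex schedule cost of curvature at most $\kappa$.

First, the worst-case gain is at most $\kappa\rho\Delta^2/4$ for every slot width, and the constant is optimal (Theorem 4.1). None of the four restrictions is needed.

Second, the quadratic rate comes from a lack of smoothness. If the density is Lipschitz on the whole window and the curvature is Lipschitz, the gain is $O(\Delta^3)$. For a triangular density and an asymmetric quadratic cost, as in the baseline of Sakai and Kawase, the jump in curvature makes it $\Theta(\Delta^2)$ (Theorem 4.2).

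Third, the truthful loss is at most $\kappa\rho\Delta^2/12$ per user, again with the optimal constant (Theorem 5.1). Reporting equilibria exist, and each loses at most $\kappa\rho\Delta^2/8$ per user. Under uniform convexity and a mild regularity condition, the equilibrium and truthful losses have the same leading term, which we compute (Theorem 5.2).

Fourth, we allow general networks and several private attributes, with bounded density and smooth costs. The loss and the *average* gain remain $O(\Delta^2)$, and the loss bound holds at any equilibrium (Theorem 6.1). The *worst-case* gain behaves differently. In a two-trip example, every mechanism on the grid with gain $O(\Delta^2)$ has truthful loss bounded away from zero. For finitely many trips and costs affine in the type, we determine the tradeoff between gain and loss up to constant factors (Theorem 6.2).

### 1.3. Related Work

The closest work is Sakai and Kawase (2026), and we know of no later improvement of their bounds. The model and the mechanism are theirs. So is the formula for the time derivative of the generalized cost, from which our proofs start. They bound its absolute value, whereas we use its sign. Akamatsu et al. (2021) develop the connection between bottleneck models and optimal transport.

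Losses of order $1/M^2$ with $M$ classes or messages are classical for one-dimensional types. See Wilson (1989), Blumrosen and Feldman (2006), and Blumrosen et al. (2007), and see McAfee (2002) on coarse matching. The factor $1/12$ is familiar from quantization (Gray and Neuhoff 1998). In that literature, prices are designed to support a chosen partition of types. Here the tolls are dictated by a linear program, so the equilibrium partition must itself be analyzed. The exactly truthful payments of Section 7.2 are the standard threshold payments (Myerson 1981, Blumrosen et al. 2007), and we claim no novelty for that construction.

For multidimensional types, Hyafil and Boutilier (2007) study the obstacles to exact truthfulness under partial revelation and give approximately truthful mechanisms. Theorem 6.2 adds matching rates for uniform grids. Its upper bound uses smoothing by random perturbation, an idea familiar from online optimization (Kalai and Vempala 2005).

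Discretization errors in optimal transport are studied by Bartels and Hertzog (2017), Berman (2018), and Jacobs and Phillips (2026), without strategic reports. We also use two standard tools: approximate complementary slackness (Bertsekas 1988), and Hoeffding's covariance identity as generalized by Cambanis et al. (1976). We derive the versions we need.

### 1.4. Paper Organization

Sections 2 and 3 describe the model and the mechanism. Section 4 treats incentives, and Section 5 treats efficiency and equilibrium. Section 6 turns to networks and heterogeneous users. Section 7 compares constants and considers other tolls, and Section 8 concludes. Proofs are in Appendix B.

## 2. Basic Assumptions

### 2.1. Network

A mass $N$ of users passes through one bottleneck of capacity $\mu$ during the fixed window $\mathcal T=[0,T]$. As in Sakai and Kawase, $T=N/\mu$. Every feasible schedule therefore uses the full capacity at almost all times. Section 6 drops this assumption.

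### 2.2. Users and Schedule Delay Cost

A user's type is its preferred arrival time $\theta$, which is private. Arrival at time $t$ costs $c(\theta,t)=f(\theta-t)$. Each user takes the aggregate assignment and the toll as given.

**Assumption 2.1 (Bounded density).** Types have a measurable density $\nu$ of total mass $N$ on a closed interval $\mathcal S\subseteq\mathcal T$, extended by zero outside $\mathcal S$, with $\nu\le\nu^{\mathrm{peak}}$.

**Assumption 2.2 (Bounded curvature).** The function $f:\mathbb R\to\mathbb R$ is convex and $f'$ is $\kappa$-Lipschitz. Thus $0\le f''\le\kappa$ almost everywhere.

These assumptions are weaker than the basic assumptions of Sakai and Kawase, whose $\ddot c_{\max}$ is our $\kappa$. Write

$$
\rho=\frac{\nu^{\mathrm{peak}}}{\mu}\ge1,\qquad \tau(\theta)=\frac1\mu\int_0^\theta\nu,\qquad z(\theta)=\theta-\tau(\theta).
$$

Since $f$ is convex, the schedule that serves users in order of type is optimal. It assigns type $\theta$ to time $\tau(\theta)$ and has total cost $J^*=\int\nu(\theta) f(z(\theta))\,d\theta$.

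## 3. The Slot-Based DSO Mechanism

This section recalls the mechanism and derives an exact formula for the cost of a report.

### 3.1. Operational Rules

Let $\Delta=T/M$ for a positive integer $M$, and let $b_i=i\Delta$. Slot $i\in\{1,\dots,M\}$ is $I_i=[b_{i-1},b_i]$, with midpoint $s_i$. Each user reports a slot, and a report is *truthful* if the slot contains the user's type.

Let $d_i$ be the mass reporting slot $i$, and put

$$
W_i=d_i/\mu,\qquad t_0=0,\qquad t_i=W_1+\dots+W_i,\qquad \Gamma_i=[t_{i-1},t_i].
$$

A user reporting slot $i$ receives a uniformly random time in $\Gamma_i$. If $W_i=0$, it receives the single point of $\Gamma_i$.

The toll $p$ is the continuous function for which $c(s_i,t)+p(t)$ is constant on each $\Gamma_i$. It is unique up to an additive constant, which plays no role. This is the DSO solution for the reported midpoints, together with its capacity price (Sakai and Kawase 2026, Section 3.3).

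### 3.2. Individual Vehicle Costs

Let $G(\theta,t)=c(\theta,t)+p(t)$. The cost $C_i(\theta)$ of reporting slot $i$ is the mean of $G(\theta,\cdot)$ over $\Gamma_i$. No report costs less than $v(\theta)=\min_{t\in\mathcal T}G(\theta,t)$. Set $s_0=0$ and $s_{M+1}=T$.

**Lemma 3.1 (Reduction to two slots).** *Under Assumption 2.2, fix any loads, an index $0\le i\le M$, and $\theta\in[s_i,s_{i+1}]$. Then $G(\theta,\cdot)$ is nonincreasing on $[0,t_i]$ and nondecreasing on $[t_i,T]$. Hence a best report lies in $\{i,i+1\}\cap\{1,\dots,M\}$. Whenever the slot concerned exists,*

$$
A_i(\theta):=C_i(\theta)-v(\theta)=\int_{s_i}^{\theta}\!\int_{\Gamma_i}\frac{t-t_{i-1}}{W_i}\,f''(y-t)\,dt\,dy, \tag{1}
$$

$$
B_i(\theta):=C_{i+1}(\theta)-v(\theta)=\int_{\theta}^{s_{i+1}}\!\int_{\Gamma_{i+1}}\frac{t_{i+1}-t}{W_{i+1}}\,f''(y-t)\,dt\,dy, \tag{2}
$$

*where an integral over a single point is zero. In particular,*

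$$
0\le C_j(\theta)-v(\theta)\le\tfrac12\kappa W_j\,|\theta-s_j|\qquad\text{for every slot } j \text{ and every }\theta\in I_j. \tag{3}
$$

*Proof.* See Appendix B.1.

The lemma holds for arbitrary loads, so it applies to strategic as well as truthful reports.

## 4. Strategyproofness Analysis

This section bounds the gain from a unilateral deviation at the truthful loads $d_i=\int_{I_i}\nu$. The worst-case gain is

$$
\varepsilon^*(\Delta)=\max_{i,j}\ \sup_{\theta\in I_i\cap\mathcal S}\ \{C_i(\theta)-C_j(\theta)\}.
$$

### 4.1. Sharp Quadratic Bound on the Misreport Gain

For $1\le i<M$, let $e_i=C_i(b_i)-C_{i+1}(b_i)$. This is the gain of the boundary type $b_i$ from choosing the later of its two slots.

**Theorem 4.1 (Sharp bound on the strategyproofness parameter).** *Under Assumptions 2.1 and 2.2, for every $\Delta=T/M$,*

$$
\max_{i:\,b_i\in\mathcal S}|e_i|\ \le\ \varepsilon^*(\Delta)\ \le\ \max_i|e_i|\ \le\ \frac{\kappa\rho}{4}\,\Delta^2, \tag{4}
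$$

*where an empty maximum is zero. Equality holds throughout if $f(w)=\kappa w^2/2$ and $\nu=\nu^{\mathrm{peak}}$ on $\mathcal S=[0,k\Delta]$ for an integer $1\le k<M$.*

*Proof.* See Appendix B.2.

The equality case has $\rho=M/k$, so the constant is optimal at every rational $\rho>1$. The extremal deviation goes to an empty slot, but this is not essential. For $k\ge2$, a small shift of the support to the right fills that slot and changes the gain arbitrarily little.

### 4.2. When the Gain Is Cubic

By Lemma 3.1, $e_i=A_i(b_i)-B_i(b_i)$. The two terms cancel to leading order unless the load or the curvature changes abruptly.

**Theorem 4.2 (Cubic and quadratic regimes).** *Let Assumptions 2.1 and 2.2 hold.*

*(a) If $\nu$ is $L_\nu$-Lipschitz on all of $\mathcal T$ and $f''$ is $L_f$-Lipschitz, then for every $\Delta=T/M$,*

$$
\varepsilon^*(\Delta)\le\Big(\frac{\kappa L_\nu}{4\mu}+\frac{\rho^2L_f}{2}\Big)\Delta^3 .
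$$

*For $f(w)=\kappa w^2/2$ and a symmetric triangular density with slopes $\pm L_\nu$, we have $\varepsilon^*(\Delta)=\kappa L_\nu\Delta^3/(4\mu)$ for all small $\Delta$.*

*(b) Suppose $\nu$ is continuous at an interior point $\theta_0$ of $\mathcal S$, $\nu(\theta_0)\ge\mu$, and $f''$ has distinct one-sided limits at $z(\theta_0)$. Then $\varepsilon^*(\Delta)=\Theta(\Delta^2)$ as $\Delta\to0$. This applies to a symmetric triangular density with the cost $f(w)=\beta w^2$ for $w\ge0$ and $f(w)=\gamma w^2$ for $w<0$, where $\beta\ne\gamma$.*

*Proof.* See Appendix B.3.

With triangular demand and piecewise quadratic cost, the quadratic rate is thus due entirely to the difference between the early and late penalties.

## 5. Efficiency Analysis

The *loss* of a reporting profile is its total schedule cost at the true types, minus $J^*$. Tolls are transfers and are not counted. We write $L^*(\Delta)$ for the loss under truthful reports.

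### 5.1. Truthful Reports

**Theorem 5.1 (Sharp bound on the efficiency loss).** *Under Assumptions 2.1 and 2.2, for every $\Delta=T/M$,*

$$
L^*(\Delta)\le\frac{N\kappa\rho}{12}\,\Delta^2 .
$$

*Equality holds in the equality case of Theorem 4.1.*

*Proof.* See Appendix B.4.

### 5.2. Equilibrium Reports

A *reporting equilibrium* is a measurable, possibly mixed, strategy under which almost every user reports a slot minimizing $C_j(\theta)$, computed at the loads that the strategy induces.

**Theorem 5.2 (Efficiency of reporting equilibria).** *Let Assumptions 2.1 and 2.2 hold.*

*(a) For every $\Delta=T/M$ a reporting equilibrium exists, and every reporting equilibrium has loss at most $N\kappa\rho\Delta^2/8$.*

*(b) Suppose also that $f''$ is bounded away from zero, and that either $f''$ is continuous or $\nu\ne\mu$ almost everywhere. For each $\Delta$ choose any equilibrium, and let $L^{\mathrm{eq}}(\Delta)$ be its loss. As $\Delta\to0$, the mass of misreporting users tends to zero, and*

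$$
\lim\frac{L^{\mathrm{eq}}(\Delta)}{\Delta^2}=\lim\frac{L^*(\Delta)}{\Delta^2}=\frac1{12\mu}\int_{\mathcal S}\nu(\theta)^2f''(z(\theta))\,d\theta>0. \tag{5}
$$

*Proof.* See Appendix B.5.

Part (a) proves the quadratic equilibrium rate that Sakai and Kawase support with a heuristic argument and a numerical experiment. Part (b) shows that strategic reporting adds nothing to the loss at leading order. Its hypotheses hold for their baseline.

## 6. Networks and Heterogeneous Users

The preceding analysis relies on serving users in order of type. This section gives up that structure.

### 6.1. General Model

After rescaling, a type is a vector $\theta\in[0,1]^m$. Its coordinates may include a preferred arrival time, a value of time, and penalty coefficients. A *trip* $\omega\in\Omega$ specifies a route and its passage times. Whether an assignment is feasible depends only on its aggregate flow, a measure of mass $N$ on $\Omega$. Capacity may be slack. Let $J^*$ be the infimum of total cost over feasible assignments of the exact types.

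**Assumption 6.1 (General demand and costs).** Types have a density $\nu\le\nu^{\mathrm{peak}}$. The set $\Omega$ is a compact metric space, and $c(\theta,\omega)$ is continuous. For each $\omega$, the function $c(\cdot,\omega)$ is continuously differentiable, its partial derivatives are bounded by $\Lambda$ in absolute value, and $\kappa|\theta|^2/2-c(\theta,\omega)$ is convex.

Users report cells of the cubic grid of side $\Delta=1/M$. We identify each cell with its center $s$. Given loads $d_s$, a *priced assignment* consists of a lottery $y_s$ over trips for every cell and a bounded Borel toll $p$ on $\Omega$ such that:

- **(P1)** each $y_s$ is concentrated on minimizers of $c(s,\cdot)+p$;
- **(P2)** the flow $q=\sum_sd_sy_s$ is feasible, and $\int p\,dq\ge\int p\,dq'$ for every feasible flow $q'$.

These are the optimality conditions of the slot-based DSO problem. In particular, (P2) holds when the toll is a sum of nonnegative capacity prices that vanish on slack constraints. For finite $\Omega$ and feasible linear constraints, a priced assignment exists by linear programming duality. An *equilibrium* is a reporting strategy, together with a priced assignment for its loads, under which almost every user makes a best report.

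Finitely many observed classes, such as origin–destination pairs, can each be given their own trips, costs, and density. Then $\nu^{\mathrm{peak}}$ is the sum of the classes' peak densities. The estimates are made class by class and added, so we suppress the class index.

### 6.2. Quadratic Upper Bound

**Theorem 6.1 (Loss and average gain in general networks).** *Under Assumption 6.1, let*

$$
E=\tfrac18\,m\,\nu^{\mathrm{peak}}(\kappa+2\Lambda)\Delta^2 .
$$

*Every equilibrium has loss at most $E$. Under truthful reports, every priced assignment has loss at most $E$, the users' best misreporting gains have $\nu$-integral at most $E$, and the worst-case gain is at most $m\Lambda\Delta$.*

*Proof.* See Appendix B.6.

The optimal trip may jump as the type varies, and users near a jump may gain an amount of order $\Delta$. Convexity limits the total size of all jumps, which keeps the aggregate effect quadratic.

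### 6.3. The Tradeoff Between Worst-Case Gain and Loss

A *grid mechanism* is any rule that, given the loads, attaches a lottery and an expected payment to each cell and produces a feasible flow. Let $\varepsilon$ be its worst-case gain and $L$ its loss, both at truthful reports.

**Theorem 6.2 (Tight tradeoff for affine costs).**

*(a) Suppose $\nu\le\nu^{\mathrm{peak}}$, $\Omega$ is finite, the feasible flows form a nonempty polytope, and*

$$
c(\theta,\omega)=a(\theta)+h(\omega)+\theta\cdot\phi(\omega),\qquad\|\phi(\omega)\|_\infty\le\Lambda, \tag{6}
$$

*with $a$ continuous. For every odd positive integer $n\le M$, some grid mechanism satisfies*

$$
\varepsilon\le\frac{m^2\Lambda\Delta}{n},\qquad L\le\tfrac14\,m\,3^{m-1}\nu^{\mathrm{peak}}\Lambda\,n^2\Delta^2 .
$$

*(b) Let types be uniform on $[0,1]^2$ with total mass one. Let there be two trips, each of capacity $1/2$, with*

$$
c(\theta,0)=\tfrac12(\theta_1+\tfrac12)^2,\qquad c(\theta,1)=\tfrac12(\theta_1-\tfrac12)^2+\theta_2 .
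$$

*This instance has the form (6), and every grid mechanism satisfies*

$$
L\ge\frac1{12}\Big(\min\Big\{1,\frac{\Delta^2}{16\,\varepsilon}\Big\}\Big)^2,
$$

*where the minimum is $1$ if $\varepsilon=0$.*

*Proof.* See Appendix B.7.

Form (6) includes a quadratic schedule cost with a private preferred time $\theta_1$ and a private value of travel time $\theta_2$. In (b), trip 1 arrives later and takes longer than trip 0.

For fixed $m\ge2$ and $\varepsilon$ of order between $\Delta^2$ and $\Delta$, the best loss that can be guaranteed is therefore of order $\Delta^4/\varepsilon^2$. In the instance of (b), a quadratic loss forces a gain of order at least $\Delta$, and a quadratic gain forces a loss that does not vanish. The rates in Theorem 6.1 thus cannot be improved to a pair of quadratic rates by any choice of lotteries and tolls on the grid.

## 7. Discussion

### 7.1. Size of the Improvement

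Where their incentive theorem applies, Sakai and Kawase obtain the constant $\kappa\rho\,\bar k(\bar k+1)/2$ for an integer $\bar k\ge1$. Their uniform-density example has $\bar k=4$, so Theorem 4.1 improves that bound by a factor of 40.

The explicit part of their efficiency constant is $\kappa[(1+\rho)^2/8+\rho(1+\rho)/4]$. At $\rho=8/3$ it equals $33\kappa/8$, against $2\kappa/9$ in Theorem 5.1.

Their efficiency proof also lets the start of the window move from its unconstrained optimum by some $\delta$ with $|\delta|\le\Delta/2$. Applying our results to $f(\cdot-\delta)$ covers this variant. The bound $\kappa\rho\Delta^2/4$ is unchanged. The sorted cost is stationary at $\delta=0$ and has curvature at most $N\kappa$, so the bound of Theorem 5.1 increases by at most $N\kappa\Delta^2/8$.

### 7.2. Role of Tolling

At the single bottleneck of Section 2, the remaining gain is due to the choice of toll. Standard threshold payments remove it without changing the schedule. The calculation behind Theorem 5.1 also gives a loss bound for finite populations.

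**Proposition 7.1 (Threshold payments).** *Let Assumptions 2.1 and 2.2 hold.*

*(a) Adding the charge $\sum_{j<i}e_j$ to slot $i$ makes truthful reporting exactly optimal. For $f(w)=\kappa w^2/2$, this equals a rebate of $\kappa\Delta W_i/4$, up to a constant.*

*(b) Let $N$ be an integer, and let $N$ users have independent types with density $\nu/N$. Serve them at times spaced $1/\mu$ apart in order of reported slot, breaking ties by a uniformly random priority order. There are payments under which truthful reporting is a dominant strategy. The expected loss relative to the best assignment of these times is at most $(N-1)\kappa\rho\Delta^2/12$.*

*Proof.* See Appendix B.8.

Theorem 6.2(b) shows that no such repair exists in general once users have two private attributes.

## 8. Conclusion

At a saturated bottleneck, bounded density and a convex cost of bounded curvature suffice for the quadratic bounds of Sakai and Kawase. The optimal constants are $1/4$ for the gain and $1/12$ for the truthful loss. The quadratic loss rate survives strategic reporting, networks, and multidimensional types. In the last setting it conflicts with a quadratic worst-case gain.

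Some questions remain. The best constant in Theorem 5.2(a) lies between $1/12$ and $1/8$, where the lower bound follows from (5) with uniform demand and quadratic cost. We have not addressed existence of equilibria in the general model of Section 6, and Theorem 6.2(a) covers only costs of the form (6).

## Appendix A. Notation Summary

| Symbol | Meaning |
|---|---|
| $\kappa$, $\rho$ | Curvature bound; peak demand divided by capacity |
| $\tau(\theta)$, $z(\theta)$ | Optimal arrival time of type $\theta$; deviation $\theta-\tau(\theta)$ |
| $I_i=[b_{i-1},b_i]$, $s_i$ | Slot $i$; its midpoint |
| $\Gamma_i=[t_{i-1},t_i]$, $W_i$ | Interval assigned to slot $i$; its length |
| $C_i(\theta)$, $v(\theta)$ | Cost of reporting slot $i$; least generalized cost |
| $A_i$, $B_i$ | Excess of $C_i$ and of $C_{i+1}$ over $v$, on $[s_i,s_{i+1}]$ |
| $e_i$ | Signed gain of the boundary type $b_i$ |

## Appendix B. Proof Details

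### B.1. Proof of Lemma 3.1

In the interior of $\Gamma_j$ we have $p'(t)=f'(s_j-t)$, so

$$
\partial_tG(\theta,t)=f'(s_j-t)-f'(\theta-t)=\int_\theta^{s_j}f''(y-t)\,dy. \tag{7}
$$

This is nonpositive for $j\le i$ and nonnegative for $j\ge i+1$. Since $G$ is continuous, the monotonicity claim follows, and $v(\theta)=G(\theta,t_i)$. Taking means over the ordered intervals $\Gamma_j$ gives $C_1\ge\dots\ge C_i$ and $C_{i+1}\le\dots\le C_M$ at $\theta$.

If $W_i>0$, integration by parts gives

$$
C_i(\theta)-G(\theta,t_i)=-\int_{\Gamma_i}\frac{t-t_{i-1}}{W_i}\,\partial_tG\,dt .
$$

If $W_{i+1}>0$, it gives

$$
C_{i+1}(\theta)-G(\theta,t_i)=\int_{\Gamma_{i+1}}\frac{t_{i+1}-t}{W_{i+1}}\,\partial_tG\,dt .
$$

Substituting (7) yields (1) and (2). For an empty slot, both sides of the corresponding formula vanish. The weights integrate to $W_i/2$ and $W_{i+1}/2$, and $0\le f''\le\kappa$. This gives (3). ∎

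### B.2. Proof of Theorem 4.1

By Lemma 3.1, types below $s_1$ or above $s_M$ gain nothing. Fix $1\le i<M$. On $[s_i,s_{i+1}]$, the function $C_i-C_{i+1}=A_i-B_i$ is nondecreasing by (1) and (2).

A type $\theta\in[s_i,b_i]$ whose truthful slot is $i$ has best gain $\max\{0,A_i(\theta)-B_i(\theta)\}\le\max\{0,e_i\}$. A type in $[b_i,s_{i+1}]$ whose truthful slot is $i+1$ likewise has best gain at most $\max\{0,-e_i\}$. Both bounds are attained at $b_i$. This proves the first two inequalities in (4).

Truthful loads satisfy $W_j\le\rho\Delta$. By (3), both $A_i(b_i)$ and $B_i(b_i)$ lie in $[0,\kappa\rho\Delta^2/4]$, which proves the third inequality.

If $f''\equiv\kappa$, then (1) and (2) give

$$
e_i=\tfrac14\kappa\Delta\,(W_i-W_{i+1}). \tag{8}
$$

In the stated example, $W_k=\rho\Delta$, $W_{k+1}=0$, and $b_k\in\mathcal S$. Hence equality holds throughout (4). ∎

### B.3. Proof of Theorem 4.2

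Under truthful reports, $t_i=\tau(b_i)$. Put $z_i=z(b_i)$. Let $U$ have density $2(1-u)$ on $[0,1]$, and let $Y$ be independent and uniform on $[0,1/2]$. A change of variables in (1) and (2) gives

$$
e_i=\frac\Delta4\Big[W_i\,\mathbb E f''(z_i+W_iU-\Delta Y)-W_{i+1}\,\mathbb E f''(z_i-W_{i+1}U+\Delta Y)\Big]. \tag{9}
$$

*Part (a).* We have $|W_i-W_{i+1}|\le L_\nu\Delta^2/\mu$. All arguments of $f''$ in (9) lie within $\rho\Delta$ of $z_i$, so the two expectations differ by at most $2\rho\Delta L_f$. Therefore

$$
|e_i|\le\frac\Delta4\Big(\frac{\kappa L_\nu\Delta^2}{\mu}+2\rho^2L_f\Delta^2\Big),
$$

and (4) gives the bound. For a triangular density and small $\Delta$, some two adjacent slots lie in one sloping piece. There $|W_i-W_{i+1}|=L_\nu\Delta^2/\mu$, so (8) and (4) give equality.

*Part (b), Step 1: The limit of $e_i/\Delta^2$.* Let $r=\nu(\theta_0)/\mu\ge1$, and let $k_-\ne k_+$ be the left and right limits of $f''$ at $z(\theta_0)$. Choose the boundary $b_i$ nearest to $\theta_0$. It lies in $\mathcal S$ for small $\Delta$, and both $W_i/\Delta$ and $W_{i+1}/\Delta$ tend to $r$. Since $z'(\theta_0)=1-r$,

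$$
\limsup_{\Delta\to0}\frac{|z_i-z(\theta_0)|}{\Delta}\le\frac{r-1}2 .
$$

Every sequence of widths tending to zero thus has a subsequence along which $(z_i-z(\theta_0))/\Delta\to\chi$, with $|\chi|\le(r-1)/2$. Put $Z=rU-Y$, which has a density. Dominated convergence in (9) gives

$$
\frac{e_i}{\Delta^2}\to\frac r4(k_+-k_-)\big[\mathbb P(Z>-\chi)-\mathbb P(Z<\chi)\big].
$$

The bracket equals $\mathbb P(Z>|\chi|)-\mathbb P(Z<-|\chi|)$.

*Step 2: The bracket is positive.* Let $Y'$ be an independent copy of $Y$. For $0<w<r$,

$$
\mathbb P(rU>w)=(1-w/r)^2>\max\{0,1-2w\}=\mathbb P(Y'>w).
$$

Thus $rU$ stochastically dominates $Y'$. Also $0<|\chi|+Y<r$ almost surely. Conditioning on $Y$ gives

$$
\mathbb P(Z>|\chi|)>\mathbb P(Y'-Y>|\chi|)=\mathbb P(Y'-Y<-|\chi|)\ge\mathbb P(Z<-|\chi|).
$$

Hence no subsequence of $e_i/\Delta^2$ tends to zero, and (4) gives $\varepsilon^*(\Delta)=\Theta(\Delta^2)$.

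*Step 3: The triangular example.* The function $z$ is nonnegative at the left end of $\mathcal S$ and nonpositive at the right end. It is strictly increasing on the two outer intervals where $\nu<\mu$. It therefore vanishes at an interior point $\theta_0$ with $\nu(\theta_0)\ge\mu$. The one-sided limits of $f''$ at $0$ are $2\gamma$ and $2\beta$. ∎

### B.4. Proof of Theorem 5.1

*Step 1: An exact formula for the loss.* Consider any cutoffs $0=x_0\le\dots\le x_M=T$, and let the types in $(x_{i-1},x_i)$ report slot $i$. Then $t_i=\tau(x_i)$. The optimal schedule and the mechanism both spread this group over $\Gamma_i$ at rate $\mu$. Let $L_i$ be the group's cost under the mechanism minus its cost under the optimal schedule.

Fix $y\in[x_{i-1},x_i]$ and $t\in\Gamma_i$, with $W_i>0$. Under the optimal schedule, the mass of the group with type at most $y$ and time at most $t$ is $\mu(\min\{\tau(y),t\}-t_{i-1})$. Under the mechanism it is $\mu(\tau(y)-t_{i-1})(t-t_{i-1})/W_i$. The first exceeds the second by $\mu K_i(y,t)$, where

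$$
K_i(y,t)=\frac{(\min\{\tau(y),t\}-t_{i-1})\,(t_i-\max\{\tau(y),t\})}{W_i}\ge0 .
$$

Now integrate the identity

$$
c(\theta,w)=c(x_i,w)+c(\theta,t_i)-c(x_i,t_i)-\int_\theta^{x_i}\!\int_w^{t_i}f''(y-t)\,dt\,dy
$$

against each of the two assignments. They have the same marginals, so the first three terms cancel in the difference. Fubini's theorem gives

$$
L_i=\mu\int_{x_{i-1}}^{x_i}\!\int_{\Gamma_i}K_i(y,t)f''(y-t)\,dt\,dy. \tag{10}
$$

As a function of $t$, the kernel is a triangle with base $W_i$. Its area is

$$
\int_{\Gamma_i}K_i(y,t)\,dt=\tfrac12H_i(\tau(y)),\qquad H_i(w)=(w-t_{i-1})(t_i-w). \tag{11}
$$

*Step 2: The bound.* Take $x_i=b_i$. Since $H_i\le W_i^2/4$ and $0\le\tau'\le\rho$,

$$
\int_{I_i}\Big(\frac{W_i^2}4-H_i(\tau(y))\Big)dy\ \ge\ \frac1\rho\int_{\Gamma_i}\Big(\frac{W_i^2}4-H_i(w)\Big)dw=\frac{W_i^3}{12\rho}.
$$

With $\alpha=W_i/(\rho\Delta)\in[0,1]$, it follows that

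$$
L_i\le\frac{\kappa\mu}2\int_{I_i}H_i(\tau(y))\,dy\le d_i\,\kappa\rho\Delta^2\,\frac{\alpha(3-\alpha)}{24}\le\frac{d_i\,\kappa\rho\Delta^2}{12}. \tag{12}
$$

Summing over $i$ proves the bound. In the stated example, $f''=\kappa$, $\tau'=\rho$, and $\alpha=1$ on every occupied slot, so each inequality is an equality. ∎

### B.5. Proof of Theorem 5.2

*Step 1: Existence.* The case $M=1$ is trivial. For cutoffs $x\in\prod_{i=1}^{M-1}[s_i,s_{i+1}]$, compute the induced loads and put $F_i(x)=A_i(x_i)-B_i(x_i)$. By (1),

$$
A_i(x_i)=W_i\int_0^1(1-u)\big[f'(x_i-t_i+uW_i)-f'(s_i-t_i+uW_i)\big]du ,
$$

and $B_i$ has a similar form. Hence $F$ is continuous, including at zero loads. By Brouwer's theorem, the map sending $x$ to the projection of $x-F(x)$ onto the box has a fixed point $x$.

If $x_i$ is interior, then $F_i(x)=0$. If $x_i=s_i$, the fixed-point condition gives $F_i(x)\ge0$, while $A_i(s_i)=0$ gives $F_i(x)\le0$. The case $x_i=s_{i+1}$ is symmetric. Thus $F(x)=0$. Since $A_i-B_i$ is nondecreasing, Lemma 3.1 shows that the cutoff strategy is an equilibrium.

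*Step 2: The loss bound.* Take any equilibrium, with schedule cost $J$ and toll $p$. Every feasible schedule yields the same revenue $P=\mu\int_{\mathcal T}p$. Therefore

$$
J+P=\int\nu\,\min_jC_j,\qquad J^*+P=\int\nu(\theta)\,G(\theta,\tau(\theta))\,d\theta\ge\int\nu\,v .
$$

By (3) and $\sum_iW_i=T$,

$$
J-J^*\le\sum_i\int_{I_i}\nu\,(C_i-v)\le\nu^{\mathrm{peak}}\sum_i\frac{\kappa W_i\Delta^2}8=\frac{N\kappa\rho\Delta^2}8 .
$$

This proves (a). Assume from now on the hypotheses of (b).

*Step 3: Every equilibrium has cutoffs.* For $\theta\in(s_i,s_{i+1})$, the signs in (7) are strict. Any occupied slot $j<i$ is then strictly worse than slot $i$, and any occupied slot $j>i+1$ is strictly worse than slot $i+1$. Empty slots are reported by zero mass. So almost every user in this interval reports $i$ or $i+1$.

Let $1\le i<M$. If $W_i+W_{i+1}>0$, then $A_i-B_i$ is strictly increasing, nonpositive at $s_i$, and nonnegative at $s_{i+1}$. Its zero $x_i$ separates the two reports. If $W_i=W_{i+1}=0$, the interval contains no mass, and we take $x_i=b_i$. In both cases

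$$
A_i(x_i)=B_i(x_i),\qquad \xi_i:=(x_i-b_i)/\Delta\in[-\tfrac12,\tfrac12]. \tag{13}
$$

*Step 4: The cutoffs approach the slot boundaries.* Call $\theta\in(0,T)$ *regular* if it is a Lebesgue point of $\nu$ and $z(\theta)$ is a Lebesgue point of $f''$. Almost every $\theta$ is regular. This is clear if $f''$ is continuous. Otherwise $z'=1-\nu/\mu\ne0$ almost everywhere. The area formula for the Lipschitz function $z$ then shows that preimages of null sets are null.

Fix a regular $\theta$ with $r=\nu(\theta)/\mu>0$, and put $k=f''(z(\theta))>0$. Let $i=i(\Delta)$ index a slot containing $\theta$. For $j$ within a fixed distance of $i$,

$$
W_j=r\Delta(1+\xi_j-\xi_{j-1})+o(\Delta).
$$

The integrals defining $A_j(x_j)$ and $B_j(x_j)$ have weights at most one. Their domains lie in a square of side $O(\Delta)$ centered at $(\theta,\tau(\theta))$. Replacing $f''$ by $k$ therefore changes them by $o(\Delta^2)$. Dividing the equation in (13) by $kr\Delta^2/2$ gives

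$$
(\tfrac12+\xi_j)(1+\xi_j-\xi_{j-1})=(\tfrac12-\xi_j)(1+\xi_{j+1}-\xi_j)+o(1).
$$

This rearranges to

$$
3\xi_j=(\tfrac12+\xi_j)\,\xi_{j-1}+(\tfrac12-\xi_j)\,\xi_{j+1}+o(1).
$$

Apart from the error term, the right side is a convex combination of $\xi_{j-1}$ and $\xi_{j+1}$. Let $\bar\xi_n=\limsup_{\Delta\to0}\max_{|j-i|\le n}|\xi_j|$. Then $\bar\xi_n\le\bar\xi_{n+1}/3$ and $\bar\xi_n\le1/2$ for all $n$. Iterating gives $\bar\xi_n=0$. In particular, $\xi_{i-1}$ and $\xi_i$ tend to zero.

*Step 5: The limit.* At the same point $\theta$, we now have $x_i-x_{i-1}=\Delta+o(\Delta)$. Uniformly on $[x_{i-1},x_i]$, we also have $\tau(y)=\tau(\theta)+r(y-\theta)+o(\Delta)$. Since $K_i=O(\Delta)$, replacing $f''$ by $k$ in (10) causes an error $o(\Delta^3)$. By (11),

$$
L_i=\frac{\mu k}2\int_0^\Delta r^2y(\Delta-y)\,dy+o(\Delta^3)=\frac{\mu kr^2}{12}\Delta^3+o(\Delta^3).
$$

For every slot, $x_i-x_{i-1}\le2\Delta$ and $W_i\le2\rho\Delta$, so $L_i\le\kappa\mu W_i^2\Delta/4\le\kappa\mu\rho^2\Delta^3$. At a regular point with $\nu(\theta)=0$, we have $W_i=o(\Delta)$ and hence $L_i=o(\Delta^3)$.

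The step function equal to $L_i/\Delta^3$ on $I_i$ is thus uniformly bounded and converges almost everywhere to $\nu^2f''(z)/(12\mu)$. Its integral is $L^{\mathrm{eq}}(\Delta)/\Delta^2$, so dominated convergence proves (5) for equilibria. The truthful case is the same calculation with all $\xi_j=0$.

Finally, the misreporting mass is at most $\sum_i|\int_{b_i}^{x_i}\nu|$. The step function equal to $|\int_{b_i}^{x_i}\nu|/\Delta$ on $I_i$ is uniformly bounded. It tends to zero at each regular point, by Step 4 if $\nu(\theta)>0$ and by the Lebesgue property otherwise. Its integral therefore tends to zero. ∎

### B.6. Proof of Theorem 6.1

We use an elementary bound for the midpoint rule.

**Lemma B.1 (Midpoint rule for convex functions).** *Let a box in $\mathbb R^m$ with sides at most $\ell$ be tiled by a grid of cubes of side $\delta$. Let $[\theta]$ be the center of the cube containing $\theta$. Let $u$ be convex, and suppose that along each line parallel to an axis its slopes lie in an interval of length $D$. Then*

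$$
\int\big(u(\theta)-u([\theta])\big)\,d\theta\le\tfrac18\,m\,\ell^{m-1}D\,\delta^2 .
$$

*Proof.* Let $m=1$, and let $D_s$ be the increase of $u'$ over the open cell with center $s$. For $0\le y<\delta/2$, we have $u(s+y)+u(s-y)-2u(s)\le yD_s$. Integrating over $y$ bounds the cell's contribution by $D_s\delta^2/8$, and $\sum_sD_s\le D$. For general $m$, round one coordinate at a time and apply this bound to each of the $m$ resulting differences. ∎

*Step 1: Duality.* Fix a priced assignment. Let $v(\theta)=\inf_\omega\{c(\theta,\omega)+p(\omega)\}$, and let $C_s(\theta)$ be the mean of $c(\theta,\cdot)+p$ under $y_s$. Any feasible assignment with cost $J'$ and flow $q'$ satisfies $J'+\int p\,dq'\ge\int\nu v$. By (P2), the cost $J$ of the mechanism satisfies

$$
J-J^*\le J+\int p\,dq-\int\nu v. \tag{14}
$$

Put $R(\theta)=C_{[\theta]}(\theta)-v(\theta)\ge0$. Under truthful reports, and at any equilibrium, almost every user has generalized cost at most $C_{[\theta]}(\theta)$. So (14) bounds the loss by $\int\nu R$. The gain of type $\theta$ from misreporting is also at most $R(\theta)$.

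*Step 2: Bounding $R$.* The function $u(\theta)=\kappa|\theta|^2/2-v(\theta)$ is a supremum of convex functions and hence convex. Since $v$ is $\Lambda$-Lipschitz in each coordinate, the slopes of $u$ along an axis lie in $[-\Lambda,\kappa+\Lambda]$. By (P1) and Assumption 6.1,

$$
C_s(\theta)\le v(s)+\nabla C_s(s)\cdot(\theta-s)+\tfrac\kappa2|\theta-s|^2 .
$$

Terms linear in $\theta-s$ integrate to zero over the cell centered at $s$. The integral of $R$ over that cell is therefore at most the integral of $u(\theta)-u(s)$. Since $R\ge0$, Lemma B.1 gives $\int\nu R\le\nu^{\mathrm{peak}}\int R\le E$.

Finally, $C_s-v$ vanishes at $s$ and is $2\Lambda$-Lipschitz in each coordinate. Hence $R\le m\Lambda\Delta$. ∎

### B.7. Proof of Theorem 6.2

*Part (a), Step 1: The mechanism.* The term $a(\theta)$ affects neither gains nor losses, so we drop it. Costs are then defined for all $\theta\in\mathbb R^m$. Let $\zeta$ be uniform on $\Delta\{-\frac{n-1}2,\dots,\frac{n-1}2\}^m$.

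The operator replaces each report $s$ by the random proxy $s+\zeta$, so that each load is split equally among $n^m$ proxies. It computes a priced assignment for the proxy loads. A user with noise $\zeta$ receives a trip $\omega$ drawn from its proxy's lottery and pays $p(\omega)+\zeta\cdot\phi(\omega)$. The flow is that of the proxy assignment and is feasible.

Let $v(\theta)=\min_\omega\{h(\omega)+p(\omega)+\theta\cdot\phi(\omega)\}$ and $V(\theta)=\mathbb E\,v(\theta+\zeta)$. Both are concave and $\Lambda$-Lipschitz in each coordinate.

*Step 2: The gain.* The cost of reporting $s$ is

$$
\widetilde C_s(\theta)=\mathbb E\big[h(\omega)+p(\omega)+(\theta+\zeta)\cdot\phi(\omega)\big].
$$

This is affine in $\theta$ and at least $V(\theta)$. By (P1), it equals $V$ at $s$. Thus $Q=\widetilde C_s-V$ is convex and nonnegative, vanishes at $s$, and bounds the gain of every type in cell $s$.

Let $\mathbf e_j$ be the $j$th unit vector. Each point $\theta$ of the cell is a convex combination of $s$ and the points $s\pm m\Delta\mathbf e_j$, with weight at most $1/(2m)$ on each of the latter. Hence

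$$
Q(\theta)\le\frac1{2m}\sum_{j=1}^m\big[2V(s)-V(s+m\Delta\mathbf e_j)-V(s-m\Delta\mathbf e_j)\big]. \tag{15}
$$

Fix $j$ and condition on the other coordinates of $\zeta$. Let $v_l$, $l\in\mathbb Z$, be the values of $v$ at consecutive lattice points on the resulting line, indexed so that the possible proxies are $l=1,\dots,n$. Put $D_l=v_l-v_{l-m}$, so that $|D_l|\le m\Lambda\Delta$. Then

$$
\sum_{l=1}^n(2v_l-v_{l+m}-v_{l-m})=\sum_{l=1}^n(D_l-D_{l+m})=\sum_{l=1}^m(D_l-D_{l+n})\le2m^2\Lambda\Delta .
$$

Each bracket in (15) is therefore at most $2m^2\Lambda\Delta/n$. This gives $\varepsilon\le m^2\Lambda\Delta/n$.

*Step 3: The loss.* Let $g_{s'}$ be the mean of $\phi$ under the lottery of proxy $s'$, and put

$$
R_{s'}(\theta)=v(s')+g_{s'}\cdot(\theta-s')-v(\theta).
$$

By (P1), this is nonnegative on all of $\mathbb R^m$. Inequality (14) uses only (P2), so it gives $L\le\int\nu(\theta)\,\mathbb E R_{[\theta]+\zeta}(\theta)\,d\theta$.

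The types that can receive proxy $s'$ lie in the cube $\mathcal B_{s'}$ of side $n\Delta$ centered at $s'$. The linear term of $R_{s'}$ integrates to zero over this cube. Therefore

$$
L\le\frac{\nu^{\mathrm{peak}}}{n^m}\sum_{s'}\int_{\mathcal B_{s'}}\big(v(s')-v(\theta)\big)\,d\theta .
$$

Split the proxies into $n^m$ groups according to their lattice indices modulo $n$. The cubes of each group tile a box with sides at most $1+2(n-1)\Delta\le3$. Apply Lemma B.1 to each group with $u=-v$, $D=2\Lambda$, and $\delta=n\Delta$. This gives the stated bound.

*Part (b), Step 1: The allocation varies slowly.* Put $w=\theta_1-\theta_2=c(\theta,0)-c(\theta,1)$. It is feasible and optimal to assign trip 1 exactly when $w>0$. Let $y_{ij}$ be the probability of trip 1 for cell $(i,j)$, and let $P_{ij}$ be its expected payment. Reporting this cell costs $c(\theta,0)+P_{ij}-wy_{ij}$.

In the interior of cell $(i,j)$, the variable $w$ takes every value in $((i-j-1)\Delta,(i-j+1)\Delta)$. For two cells sharing a side, these ranges overlap in an interval of length $\Delta$. On the overlap, the difference between the costs of the two reports lies in $[-\varepsilon,\varepsilon]$, because types in each cell can deviate to the other. This difference is affine in $w$, so the two probabilities differ by at most $2\varepsilon/\Delta$.

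Cells $(i,j)$ and $(j,i)$ are joined by $2|i-j|$ such steps. Let $y(\theta)$ be the probability attached to the cell of $\theta$, and let $\theta'=(\theta_2,\theta_1)$. For $w>0$ we have $|i-j|\Delta\le w+\Delta$, so

$$
y(\theta)-y(\theta')\le4(w+\Delta)\,\varepsilon/\Delta^2. \tag{16}
$$

*Step 2: The loss.* Pairing each type with its reflection gives

$$
L=\int_{\theta_1>\theta_2}w\,\big(1-y(\theta)+y(\theta')\big)\,d\theta,
$$

with a nonnegative integrand. Put $w_0=\min\{1,\Delta^2/(16\varepsilon)\}$.

If $w_0<\Delta$, consider the $M$ diagonal cells, where $y(\theta)=y(\theta')$. They contribute $M\Delta^3/6=\Delta^2/6\ge w_0^2/12$.

If $w_0\ge\Delta$, the right side of (16) is at most $1/2$ for $w\le w_0$. Since $w$ has density $1-w$ on $(0,1)$,

$$
L\ge\frac12\int_0^{w_0}w(1-w)\,dw\ge\frac{w_0^2}{12}.\qquad∎
$$

### B.8. Proof of Proposition 7.1

For $t\le t'$, convexity of $f$ makes $c(\theta,t)-c(\theta,t')$ nondecreasing in $\theta$. Suppose later reports lead to weakly later times, and payments make each type $b_i$ indifferent between slots $i$ and $i+1$. Then every type above $b_i$ weakly prefers $i+1$ to $i$, and every type below $b_i$ weakly prefers $i$ to $i+1$. Chaining these comparisons shows that truthful reporting is optimal.

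*Part (a).* The stated charges create these indifferences by the definition of $e_i$. For quadratic cost, (8) gives $\sum_{j<i}e_j=\kappa\Delta(W_1-W_i)/4$.

*Part (b).* Fix the priority order and the other users' reports. The time $t(i)$ obtained by reporting slot $i$ is nondecreasing in $i$. The payment $\sum_{j<i}[c(b_j,t(j))-c(b_j,t(j+1))]$ creates the required indifferences.

The truthful schedule can be sorted into the optimal one by adjacent swaps, with one swap for each pair served out of order. Swapping types $\theta$ and $\theta'$ at adjacent times saves at most $\kappa|\theta-\theta'|/\mu$. Only pairs in the same slot can be out of order, and each such pair is out of order with probability $1/2$. The expected loss is therefore at most

$$
\frac{\kappa}{2\mu}\binom N2\frac1{N^2}\sum_i\iint_{I_i\times I_i}|\theta-\theta'|\,\nu(\theta)\nu(\theta')\,d\theta\,d\theta' .
$$

Write $|\theta-\theta'|$ as the length of the set of points $y$ between the two types. The double integral then equals $2\mu^2\int_{I_i}H_i(\tau(y))\,dy$. By (12), the displayed expression is at most $(N-1)\kappa\rho\Delta^2/12$. ∎
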